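# Sharp limits to the selection of model selection criteria for multivariate ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagai (2013) proposed choosing the penalty of the generalized $C_p$ ($GC_p$) criterion from the data, in order to reduce the predicted mean squared error (PMSE) of multivariate ridge regression. We determine how far such a choice can go. We consider the normal model with $p\ge2$ responses and fixed dimensions, where $X'X/n$ tends to a positive definite matrix with condition number $\kappa>1$. PMSEs are compared at order $n^{-1}$, uniformly on compact sets of parameters with nonzero coefficient matrix. The best $GC_p$ criterion, which depends on the unknown parameters, improves on $C_p$. We prove that the largest fraction of this improvement that any data-driven ridge parameter can guarantee is
$$1-\frac{4(\kappa-1)^2}{\big(\kappa+1+\sqrt{\kappa^2+10\kappa+1}\big)^2},$$
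and we give a closed-form penalty that attains it. For each of Nagai's six methods the fraction is $1-(\kappa-1)^2/(2\kappa)$, which is negative when $\kappa>2+\sqrt3$.

*Mathematics Subject Classification.* Primary 62J07; Secondary 62C20, 62H12.

*Key words and phrases.* Condition number; Generalized $C_p$ criterion; Lower bound; Ridge regression; Second-order minimaxity.

## 1. Introduction

Let $Y$ be an $n\times p$ matrix of responses, and let $X$ be a non-stochastic $n\times k$ matrix of rank $k$ with $X'1_n=0_k$. We work with the model
$$Y\sim N_{n\times p}(1_n\mu'+X\Xi,\ \Sigma\otimes I_n),$$
where $\mu$, $\Xi$ and $\Sigma$ are unknown. Put $M_\theta=X'X+\theta I_k$. The ridge estimator (Hoerl and Kennard, 1970) and its predictor are
$$\hat\Xi_\theta=M_\theta^{-1}X'Y,\qquad \hat Y_\theta=n^{-1}1_n1_n'Y+X\hat\Xi_\theta,\qquad \theta\in[0,\infty].$$
A data-driven ridge parameter $\hat\theta$ is assessed by its PMSE,
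$$P_n(\hat\theta)=E\big[\operatorname{tr}\{(\tilde Y-\hat Y_{\hat\theta})'(\tilde Y-\hat Y_{\hat\theta})\Sigma^{-1}\}\big],$$
where $\tilde Y$ is an independent copy of $Y$.

Write $W_\theta=(Y-\hat Y_\theta)'(Y-\hat Y_\theta)$ and $S=W_0/(n-k-1)$. Nagai (2013) studied the minimizer $\hat\theta(\lambda)$ of
$$GC_p(\theta,\lambda)=\lambda\operatorname{tr}(W_\theta S^{-1})+2p\operatorname{tr}(M_\theta^{-1}M_0).$$
The values $\lambda=1$ and $\lambda=c_{\rm M}=1-(p+1)/(n-k-1)$ give the $C_p$ and $MC_p$ criteria of Yanagihara and Satoh (2010). Nagai proposed six methods of estimating the best $\lambda$. Their common target is
$$P_n^*=\inf_{\lambda\in[0,\infty]}P_n(\hat\theta(\lambda)).$$

The best $\lambda$ can be estimated consistently, so one might expect $P_n^*$ to be attainable up to $o(n^{-1})$. However, the error in the estimated penalty is correlated with the noise in $\hat\Xi_0$, and its cost has the same order $n^{-1}$ as the gain being sought. We show that part of this cost is unavoidable. Under the large-sample assumptions of Section 2, which require fixed dimensions and $\Xi\ne O$, we obtain the following results.

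- (Lower bound): The excess over $P_n^*$ of every measurable choice of $\theta$ obeys a one-dimensional integral inequality. This includes any further level of selection of selection criteria.
- (Optimal penalty): We find the exact largest fraction of $P_n(\hat\theta(1))-P_n^*$ that can be guaranteed, and a penalty that attains it. The fraction depends only on the condition number $\kappa$. It behaves like $8/\kappa$ for large $\kappa$, so it is small under strong multicollinearity.
- (Existing methods): No choice of $\theta$ improves uniformly on Nagai's methods at order $n^{-1}$. Nevertheless, their worst normalized excess over $P_n^*$ is exactly $2+\sqrt3$ times the minimax value.

The closest earlier results are risk expansions. Nagai (2013, Appendix A.7) expanded the PMSE for a fixed $\lambda$. Ju, Wahlberg, and Hjalmarsson (2025) obtained the second-order estimation risk of smooth tuning rules, including a univariate analogue of $GC_p$; our Lemma 3 is a calculation of the same kind. Chen and Zheng (2026) used their expansion to select a shrinkage weight, and left open the risk of the estimator with the random weight. Tibshirani and Rosset (2019) studied the optimism caused by tuning. The oracle inequalities of Kneip (1994) and Bellec and Yang (2020) compare with a non-random $\theta$, and their remainders are too large to resolve terms of order $n^{-1}$. We know of no earlier lower bound for the excess over $P_n^*$.

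The link between Bayes risks, differential operators and second-order optimality is due to Brown (1971), Levit (1980; 1982), and Bickel (1981). A second-order problem governed by a single vector field appears, for nuisance parameters, in Landsman and Levit (1990). Here a vector field arises from the restriction to ridge estimators, and the resulting problem can be solved in closed form.

Section 2 defines the regret and evaluates it for the existing methods. Section 3 gives the lower bound and the optimal penalty. Section 4 compares the methods. Proofs are collected in the Appendix.

## 2. Regret relative to the best $GC_p$ criterion

Put $A_n=nM_0^{-1}$ and $T_n=p\operatorname{tr}A_n$. We assume the following throughout.

**(A1)** The dimensions $p$ and $k$ are fixed, and $A_n\to A$, where the smallest and largest eigenvalues of $A$ satisfy $0<\alpha<\beta$.

**(A2)** $T=p\operatorname{tr}A>2\beta$.

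Condition (A2) is automatic when $p\ge2$, because $\operatorname{tr}A\ge\alpha+\beta$. We write $\kappa=\beta/\alpha$ and $\Delta=\beta-\alpha$.

Let $\Omega$ be the set of parameters $\omega=(\mu,\Xi,\Sigma)$ with $\Xi\ne O$ and $\Sigma$ positive definite. On $\Omega$ define
$$m_j=\operatorname{tr}(\Xi'A^j\Xi\Sigma^{-1}),\qquad r=\frac{m_2}{m_1},\qquad v=\frac{m_3}{m_1}-r^2 .$$
Give each eigenvalue $a$ of $A$ a probability proportional to $a\|\Pi_a\Xi\Sigma^{-1/2}\|^2$, where $\Pi_a$ is its eigenprojection and the norm is the Frobenius norm. Then $r$ and $v$ are the mean and variance of this distribution. Averaging $(\beta-a)(a-\alpha)\ge0$ gives the inequality of Bhatia and Davis (2000),
$$0\le v\le(\beta-r)(r-\alpha).\tag{1}$$
The upper bound is an equality when the distribution is supported on $\{\alpha,\beta\}$, and every $r\in[\alpha,\beta]$ occurs in this way.

**Definition 1.** A *selector* $\hat\theta$ is a sequence of measurable, possibly randomized, functions of $Y$ with values in $[0,\infty]$. Its *regret* is
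$$R_n(\hat\theta)=\frac{nm_1}{4}\{P_n(\hat\theta)-P_n^*\}.$$
It *attains* a continuous function $\rho:\Omega\to\mathbb R$ if
$$\limsup_{n\to\infty}\ \sup_{\omega\in K}\{R_n(\hat\theta)-\rho\}\le0\quad\text{for every compact }K\subset\Omega.$$
We call $\rho$ *attainable* if some selector attains it.

The factor $m_1$ makes the limits below independent of the scale of $\Xi$. Any measurable minimizer may be used for $\hat\theta(\lambda)$, with $\hat\theta(0)=\infty$ and $\hat\theta(\infty)=0$.

We now recall the methods of Nagai (2013). Put
$$V=X'YS^{-1}Y'X,\qquad a_j=\operatorname{tr}(\hat\Xi_0'A_n^j\hat\Xi_0S^{-1}),\qquad \hat r=a_2/a_1.$$
In each pair below, $c_0=1$ for the first method and $c_0=c_{\rm M}$ for the second.

- Methods 1 and 2 use $\hat\theta(c_0\hat\lambda_0)$, where $1/\hat\lambda_0=1-2\hat r/T_n$.
- Methods 3 and 4 use $\theta=\hat\theta(\lambda)$, with $\lambda$ minimizing
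$$GC_p(\theta,c_0)+\frac{4\lambda\theta\operatorname{tr}(VM_\theta^{-5}M_0)}{\lambda\operatorname{tr}(VM_\theta^{-3})-3\lambda\theta\operatorname{tr}(VM_\theta^{-4})+2p\operatorname{tr}(M_\theta^{-3}M_0)}.$$
- Methods 5 and 6 use $\theta=T_n/(\lambda a_1)$, with $\lambda$ minimizing
$$GC_p(\theta,c_0)+4n\theta\operatorname{tr}(M_0^{-2}M_\theta^{-2}V)/a_1 .$$

The added terms are zero at $\theta=0$. Where they are otherwise undefined, they may be given any value in $[0,\infty]$. If no minimizer exists, the selector may take any value.

We embed the first method in a larger family.

**Definition 2.** Let $h$ be an affine function with slope $h'$ and with $2h<T$ on $[\alpha,\beta]$. For large $n$, the *affine penalty* $\hat\lambda_h$ is given by
$$1/\hat\lambda_h=1-2h(\hat r)/T_n .$$
The coefficients of $h$ may be replaced by non-random sequences converging to them.

**Theorem 1.** *Uniformly on compact subsets of $\Omega$,*
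$$P_n^*=(n+k+1)p-\frac{(T-2r)^2}{nm_1}+o(n^{-1}),\tag{2}$$
$$R_n(\hat\theta(\hat\lambda_h))\to\rho_h:=\{h(r)-r\}^2+2h'v.\tag{3}$$
*In the same sense, the regret tends to $r^2$ for $C_p$ and $MC_p$, and to $2v$ for each of Methods 1 through 6.*

The proof is in Appendix A.2. In (3), the first term is the cost of aiming at the wrong penalty, and the second is the cost of letting the penalty respond to the data. Methods 1 through 6 behave like $h(r)=r$, which eliminates the first term only.

## 3. Limits to the optimization of the penalty

### 3.1. A lower bound for arbitrary selectors

Formula (3) concerns special selectors. The next theorem requires no smoothness, invariance or consistency of the selector. For $\omega=(\mu,\Xi,\Sigma)$, consider the curve
$$\omega_t=(\mu,e^{tA}\Xi,\Sigma),\qquad t\in\mathbb R .$$

**Theorem 2.** *If $\rho$ is attainable, then for every $\omega\in\Omega$ and every smooth, compactly supported $\psi:\mathbb R\to\mathbb R$,*
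$$\int_{-\infty}^{\infty}\Big[\psi'(t)^2+\{\rho(\omega_t)-2v(\omega_t)\}\psi(t)^2\Big]dt\ge0.\tag{4}$$
*This remains true if $\mu$ and $\Sigma$ are fixed and known to the selector, and only $\Xi$ varies.*

The proof is in Appendix A.3. A first consequence, proved in Appendix A.4, is that many of the regrets in (3) cannot be lowered anywhere without being raised elsewhere.

**Theorem 3.** *Let $h$ be affine with $h(\alpha)\ge\alpha$ and $h(\beta)\le\beta$, and let $\rho$ be attainable.*

1. *Suppose that $\Pi_\alpha\Xi\ne O$ and $\Pi_\beta\Xi\neq O$. If $\rho\le\rho_h$ along the curve $\omega_t$, then $\rho=\rho_h$ along that curve.*
2. *If $\rho\le\rho_h$ on $\Omega$, then $\rho=\rho_h$ on $\Omega$.*

Taking $h(r)=r$ shows that Methods 1 through 6 cannot be uniformly improved. It also shows that zero regret is not attainable.

### 3.2. The exact frontier

By (3), a constant penalty has a regret of the form $(h-r)^2$, which vanishes at no more than one value of $r$. It is therefore natural to ask which squares of affine functions of $r$ are attainable.

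**Theorem 4.** *Let $\ell$ be affine and nonnegative on $[\alpha,\beta]$. Then $\ell(r)^2$ is attainable if and only if*
$$\{\Delta+2\ell(\alpha)\}\{\Delta+2\ell(\beta)\}\ge3\Delta^2.\tag{5}$$
*When equality holds, it is attained by the affine penalty with*
$$h(\alpha)=\alpha+\ell(\alpha),\qquad h(\beta)=\beta-\ell(\beta).\tag{6}$$

The proof is in Appendix A.5. The least favorable curves are those on which the upper bound in (1) is an equality. There, $\ell(r)^2-2v$ is a quadratic polynomial in a hyperbolic tangent of $t$. This is the solvable potential of Rosen and Morse (1932), which explains why (5) has a closed form. Our proof is direct.

For constant $\ell$, equality in (5) means $\ell=(\sqrt3-1)\Delta/2$. This gives the minimax regret.

**Corollary 1.** *A constant $\rho$ is attainable if and only if $\rho\ge(2-\sqrt3)\Delta^2/2$. The smallest constant is attained with*
$$h(r)=(2-\sqrt3)\,r+(\sqrt3-1)\frac{\alpha+\beta}{2}.$$

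### 3.3. The optimal penalty

The purpose of selecting $\lambda$ is to improve on $C_p$. We measure the guaranteed success of a selector as follows.

**Definition 3.** The *efficiency* of a selector is
$$\operatorname{eff}(\hat\theta)=\inf_K\ \liminf_{n\to\infty}\ \inf_{\omega\in K}\ \frac{P_n(\hat\theta(1))-P_n(\hat\theta)}{P_n(\hat\theta(1))-P_n^*},$$
where $K$ ranges over the compact subsets of $\Omega$.

By Theorem 1, the denominator is $4r^2/(nm_1)+o(n^{-1})$, so it is positive on $K$ for large $n$. Put
$$q(\kappa)=\frac{2(\kappa-1)}{\kappa+1+\sqrt{\kappa^2+10\kappa+1}},\qquad
\gamma(\kappa)=\frac{\sqrt{\kappa^2+10\kappa+1}-\kappa-1}{\sqrt{\kappa^2+10\kappa+1}+\kappa+1}.$$
Let $d_{\max}$ and $d_{\min}$ be the extreme eigenvalues of $X'X$, and let $\gamma_n=\gamma(d_{\max}/d_{\min})$.

**Theorem 5.** *Every selector satisfies*
$$\operatorname{eff}(\hat\theta)\le1-q(\kappa)^2 .$$
*Equality holds for $\hat\theta(\hat\lambda_{\rm opt})$, where*
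$$\frac1{\hat\lambda_{\rm opt}}=\frac{\gamma_n}{\hat\lambda_0}+(1-\gamma_n)\left\{1-\frac{4}{p(d_{\max}+d_{\min})\operatorname{tr}(M_0^{-1})}\right\}.\tag{7}$$

The proof is in Appendix A.6. The bound does not involve $p$, $k$ or the intermediate eigenvalues. The penalty (7) requires no iteration: it shrinks $1/\hat\lambda_0$ toward a non-random value.

When $\Sigma$ is known, the impossibility statement also holds at every sample size (Appendix A.7).

**Corollary 2.** *Fix $n$ and $X$, and suppose that $\kappa=d_{\max}/d_{\min}>1$ and $p\operatorname{tr}(M_0^{-1})>2/d_{\min}$. Let $\Sigma$ be known and be used in place of $S$ in $GC_p$. If $b>1-q(\kappa)^2$, then no measurable choice $\hat\theta$ satisfies*
$$P_n(\hat\theta)\le(1-b)P_n(\hat\theta(1))+bP_n^*\qquad\text{for all }\Xi\ne O.$$

## 4. Comparison of the optimization methods

By Theorem 1, a selector with limiting regret $\rho_h$ has efficiency $1-\sup_\Omega\rho_h/r^2$.

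For Methods 1 through 6, the sharp bound (1) gives
$$\sup_\Omega 2v=\frac{\Delta^2}{2},\qquad \sup_\Omega\frac{2v}{r^2}=\frac{(\kappa-1)^2}{2\kappa}.$$
These values are reached at $r=(\alpha+\beta)/2$ and $r=2\alpha\beta/(\alpha+\beta)$, respectively. The first is $2+\sqrt3$ times the minimax value in Corollary 1. The second shows that, at order $n^{-1}$, the six methods are nowhere worse than $C_p$ if and only if $\kappa\le2+\sqrt3$.

A constant $\lambda\in(0,\infty)$ corresponds to the constant $h=T(1-1/\lambda)/2$. The choice $h=(\alpha+\beta)/2$ minimizes the worst regret, which is then $\Delta^2/4$. The choice $h=2\alpha\beta/(\alpha+\beta)$ maximizes the efficiency, which is then $4\kappa/(\kappa+1)^2$.

**Table 1.** Efficiencies, computed from the exact formulas.

| Method | Efficiency | $\kappa=2$ | $\kappa=5$ | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|---|---|
| $C_p$, $MC_p$ | $0$ | 0 | 0 | 0 | 0 |
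| Methods 1–6 | $1-(\kappa-1)^2/(2\kappa)$ | 0.750 | −0.600 | −3.050 | −48.005 |
| Most efficient constant $\lambda$ | $4\kappa/(\kappa+1)^2$ | 0.889 | 0.556 | 0.331 | 0.039 |
| Penalty (7), and the upper bound | $1-q(\kappa)^2$ | 0.938 | 0.705 | 0.489 | 0.075 |

As $\kappa\to\infty$, the last two rows behave like $4/\kappa$ and $8/\kappa$. Thus the best possible use of the data asymptotically doubles the guarantee of a constant penalty.

These are worst-case statements about ridge predictors with a single ridge parameter. They do not describe $\Xi=O$ or coefficients that shrink with $n$, so they are compatible with the gains for weak signals in the simulations of Nagai (2013).

## A. Appendix

### A.1. Canonical form and three lemmas

We use the Frobenius inner product on $k\times p$ matrices. Put
$$Z=A_n^{-1/2}\hat\Xi_0\Sigma^{-1/2},\qquad \eta=A_n^{-1/2}\Xi\Sigma^{-1/2},\qquad \varepsilon=\sqrt n(Z-\eta).$$
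The entries of $\varepsilon$ are independent standard normal variables. They are independent of the sample mean and the least squares residuals, and hence of $S$. Let
$$Q_\theta=(I_k+\theta A_n/n)^{-1},\qquad g_\theta(z)=n(I_k-Q_\theta)z,$$
with $Q_\infty=O$. For finite $\theta$, $g_\theta(z)=\theta A_nQ_\theta z$.

Since $\hat\Xi_\theta=Q_\theta\hat\Xi_0$ and $X'1_n=0_k$, every selector satisfies $P_n(\hat\theta)=(n+1)p+nE\|Q_{\hat\theta}Z-\eta\|^2$. Hence, with $g=g_{\hat\theta}(Z)$,
$$D_n(\hat\theta):=n\{P_n(\hat\theta)-(n+k+1)p\}=E\big[\|g\|^2-2\sqrt n\langle\varepsilon,g\rangle\big].\tag{8}$$
For some $c>0$ we also have
$$c\min(\theta,n)\|z\|\le\|g_\theta(z)\|\le n\|z\|.\tag{9}$$

Fix a compact $K\subset\Omega$. In this subsection and the next, $n$ is large and all estimates are uniform on $K$. The symbol $\asymp$ means that a ratio is bounded above and below by positive constants. Let
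$$\mathcal G=\{\|Z-\eta\|\le\delta,\ \|S-\Sigma\|\le\delta\},$$
with $\delta>0$ so small that $\|Z\|$ and the eigenvalues of $S$ are $\asymp1$ on $\mathcal G$. Normal and Wishart moment bounds give $\Pr(\mathcal G^c)=O(n^{-j})$ for every $j$. By (9) and the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $O(n^{-1})$ to (8), whatever the selector.

Define
$$\tau_{ij}(\theta)=\operatorname{tr}(\hat\Xi_0S^{-1}\hat\Xi_0'A_n^iQ_\theta^j),\qquad \sigma_{ij}(\theta)=p\operatorname{tr}(A_n^iQ_\theta^j).$$
Then $\tau_{ij}(0)=a_i$ and $\sigma_{1j}(0)=T_n$. Moreover, $\tau_{ij}'=-j\tau_{i+1,j+1}/n$, and likewise for $\sigma_{ij}$. On $\mathcal G$, both functions are $\asymp(1+\theta/n)^{-j}$. Direct calculation gives
$$F_\lambda(\theta):=n\{GC_p(\theta,\lambda)-GC_p(0,\lambda)\}=\lambda\theta^2\tau_{12}-2\theta\sigma_{11},$$
$$F_\lambda'(\theta)=2(\lambda\theta\tau_{13}-\sigma_{12}).$$
Thus $F_\lambda'$ has the sign of $U(\theta)-1/\lambda$, where on $\mathcal G$
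$$U(\theta):=\theta\tau_{13}/\sigma_{12}\asymp\min(\theta,n).\tag{10}$$

**Lemma 1.** *On $\mathcal G$, there is a constant $c>0$ such that $\hat\theta(1/x)\ge cx$ for all $x\in[0,\infty]$. For each fixed $C$, uniformly in $0\le x\le C\sqrt n$,*
$$\hat\theta(1/x)=xT_n/a_1+O(x^2/n).$$

*Proof.* The cases $x=0$ and $x=\infty$ are immediate. Otherwise $F_{1/x}'(0)<0$, so a minimizer is either $\infty$ or a solution of $U(\theta)=x$. The first claim now follows from (10).

If $x\le C\sqrt n$, then $U>x$ on $[n,\infty)$. The minimizer therefore lies in $(0,n)$, solves $U(\theta)=x$, and is $O(x)$. Finally, $U(\theta)=(a_1\theta/T_n)\{1+O(\theta/n)\}$ on $[0,n]$. ∎

**Lemma 2.** *On $\mathcal G$, each of Methods 1 through 6 gives*
$$\hat\theta=(T_n-2\hat r)/a_1+O(n^{-1}).$$

*Proof.* The number $\hat r$ lies between the extreme eigenvalues of $A_n$, so $T_n-2\hat r\asymp1$ by (A2). Also, $c_0=1+O(n^{-1})$. Lemma 1 settles Methods 1 and 2.

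After subtracting a constant and multiplying by $n$, the other criteria become
$$J=F_{c_0}(\theta)+4\theta B.$$
For Methods 5 and 6, $B=\tau_{22}/a_1$, and $\theta$ ranges over $[0,\infty]$. For Methods 3 and 4,
$$B=\frac{\tau_{25}}{\tau_{13}-3\theta\tau_{24}/n+2\sigma_{23}/(\lambda n)},\qquad\theta=\hat\theta(\lambda).$$
This denominator equals $F_\lambda''(\theta)/(2\lambda)$, which is nonnegative at an interior minimizer. Hence in all four methods
$$J\ge F_{c_0}(\theta)\ge c_1\min(\theta,n)^2-c_2\min(\theta,n)$$
for positive constants $c_1,c_2$. So there is a constant $L$ such that $J>0$ whenever $\theta\ge L$, whereas $J=0$ at $\theta=0$.

On every fixed bounded interval, $U'=a_1/T_n+O(n^{-1})>0$. Together with Lemma 1, this shows that each $\theta\in[0,L]$ equals $\hat\theta(\lambda)$ for exactly one $\lambda$, namely $1/U(\theta)$. Substitute this value in Methods 3 and 4.

In all four methods, $B$ is then a smooth function on $[0,L]$, with $B=\hat r+O(n^{-1})$ and $B'=O(n^{-1})$. Therefore
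$$J'(\theta)=2a_1\theta-2(T_n-2\hat r)+O(n^{-1}).$$
Since $J'(0)<0$, a global minimizer exists, and every global minimizer lies in $(0,L)$. The equation $J'=0$ proves the claim. ∎

**Lemma 3.** *Let $h$ be as in Definition 2, and put $f=\{T_n-2h(\hat r)\}/a_1$. Suppose that $x\in[0,C\sqrt n]$ is non-random and that $\hat\theta=xf+O((1+x^2)/n)$ on $\mathcal G$. Then, uniformly in $x$,*
$$m_1D_n(\hat\theta)=x^2\{T-2h(r)\}^2-2x\big[\{T-2h(r)\}(T-2r)-4h'v\big]+o(1+x^2).$$

*Proof.* We have $a_j=\operatorname{tr}(Z'A_n^{j+1}Z\Sigma^{1/2}S^{-1}\Sigma^{1/2})$. Thus $\Phi(Z,S)=fA_nZ$ and its first two derivatives are bounded on the convex set defining $\mathcal G$. On $\mathcal G$, $\hat\theta=O(1+x)$, and so
$$g=x\Phi(Z,S)+O((1+x^2)/n).$$
Taylor's formula gives
$$\Phi(Z,S)=\Phi(\eta,S)+n^{-1/2}\partial_z\Phi(\eta,\Sigma)\varepsilon+O\big(n^{-1}\|\varepsilon\|^2+n^{-1/2}\|\varepsilon\|\,\|S-\Sigma\|\big).$$
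By independence and the symmetry of $\mathcal G$ in $\varepsilon$, $E[\langle\varepsilon,\Phi(\eta,S)\rangle1_{\mathcal G}]=0$. Also, $E\|S-\Sigma\|=O(n^{-1/2})$. Substitution in (8) yields
$$D_n=x^2\|\Phi(\eta,\Sigma)\|^2-2x\operatorname{div}_z\Phi(\eta,\Sigma)+O((1+x^2)/\sqrt n).$$
We may replace $A_n$ and the coefficients of $h$ by their limits, at a cost of $o(1+x^2)$.

Now $m_j=\langle z,A^{j+1}z\rangle$ at $z=A^{-1/2}\Xi\Sigma^{-1/2}$. For $\mathcal L=\langle Az,\nabla\rangle$, it follows that
$$\mathcal Lm_j=2m_{j+1},\qquad \mathcal Lr=2v.\tag{11}$$
With $f=\{T-2h(r)\}/m_1$, we obtain $\|\Phi\|^2=m_1f^2$ and
$$\operatorname{div}\Phi=Tf+\mathcal Lf=(T-2r)f-4h'v/m_1 .$$
This proves the lemma. ∎

### A.2. Proof of Theorem 1

Write $x=1/\lambda$. We first exclude large $x$. By (8),
$$D_n\ge\tfrac12E\|g\|^2-2nkp.$$
If $x\ge C\sqrt n$, then Lemma 1 and (9) give $\|g\|\ge c'C\sqrt n$ on $\mathcal G$ for large $n$, with $c'>0$ independent of $C$. For a sufficiently large fixed $C$, all these $x$ have $D_n>0$. They can be discarded, because $x=0$ gives $D_n=0$.

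For $x\le C\sqrt n$, Lemmas 1 and 3 with $h=0$ give
$$m_1D_n(\hat\theta(1/x))=x^2T^2-2xT(T-2r)+o(1+x^2).$$
The right side lies between two quadratics in $x$ whose coefficients converge to the displayed ones. The limiting quadratic has minimum $-(T-2r)^2$, at $x=1-2r/T>0$. This proves (2).

For $\hat\lambda_h$, Lemma 1 gives $\hat\theta=f+O(n^{-1})$ on $\mathcal G$. Lemma 3 with $x=1$ then gives
$$m_1D_n\to4\{h(r)-r\}^2+8h'v-(T-2r)^2.$$
Together with (2), this proves (3). The same argument applies to $C_p$ and $MC_p$ with $h=0$. By Lemma 2, it applies to Methods 1 through 6 with $h(r)=r$. ∎

### A.3. Proof of Theorem 2

Fix $\mu$ and $\Sigma$. Regard $\rho$, $r$, $v$ and $m_1=\|Az\|^2$ as functions of $z=A^{-1/2}\Xi\Sigma^{-1/2}$. Let $\hat\theta$ attain $\rho$. By (2), continuity, and $A_n\to A$,
$$D_n(\hat\theta)\le\frac{4\rho-(T-2r)^2}{m_1}\bigg|_{z=\eta}+o(1),\tag{12}$$
uniformly for $\eta$ in compact sets not containing $O$.

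*Step 1: a Bayes bound.* Let $\varphi$ be smooth, with compact support in $\mathbb R^{k\times p}\setminus\{O\}$ and $\int\varphi^2=1$. Give $\eta$ the prior density $\pi=\varphi^2$. The marginal density $\pi_n$ of $Z$ is the convolution of $\pi$ with $N(0,I/n)$. Put $s_n=-\nabla\log\pi_n$, and put $s=-\nabla\log\pi$ on $\{\pi>0\}$. Differentiating either factor of the convolution gives
$$s_n(Z)=E[\sqrt n\,\varepsilon\mid Z]=E[s(\eta)\mid Z].$$
By Jensen's inequality, $E\|s_n(Z)\|^2\le\int\|s\|^2\pi<\infty$.

The rest of the data and any randomization are independent of $(\eta,Z)$. Hence (8) gives
$$\int D_n\,\pi=E\|g-s_n(Z)\|^2-E\|s_n(Z)\|^2
\ge\int\inf_{\theta}\|g_\theta(z)-s_n(z)\|^2\pi_n(z)\,dz-\int\|s\|^2\pi .$$

Fix $z$ with $\pi(z)>0$. Then $z\ne O$, $\pi_n(z)\to\pi(z)$ and $s_n(z)\to s(z)$. If $g_{\theta_n}(z)$ is bounded along a subsequence, then so is $\theta_n$, by (9). Every finite limit point of $g_{\theta_n}(z)$ is therefore a multiple of $Az$. It follows that
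$$\liminf_{n\to\infty}\ \inf_\theta\|g_\theta(z)-s_n(z)\|^2\ge\|s(z)\|^2-\frac{\langle s(z),Az\rangle^2}{\|Az\|^2}.$$
By Fatou's lemma,
$$\liminf_{n\to\infty}\int D_n\,\pi\ge-4\int\frac{(\mathcal L\varphi)^2}{m_1}\,dz.$$
Combining this with (12), we obtain
$$\int\frac{4(\mathcal L\varphi)^2+\{4\rho-(T-2r)^2\}\varphi^2}{m_1}\,dz\ge0.\tag{13}$$
By homogeneity, the normalization of $\varphi$ can now be dropped.

*Step 2: localization to one curve.* Since $A$ is positive definite, $(t,u)\mapsto z=e^{tA}u$ is a diffeomorphism from $\mathbb R\times\{\|u\|=1\}$ onto $\mathbb R^{k\times p}\setminus\{O\}$. The linear map $z\mapsto Az$ has trace $T$. Hence, with $du$ denoting surface measure,
$$dz=e^{Tt}\langle u,Au\rangle\,dt\,du,\qquad\mathcal L=\partial/\partial t.$$
For a smooth function $\chi$ on the sphere, take $\varphi=\chi(u)\psi(t)m_1^{1/2}e^{-Tt/2}$. By (11),
$$2\mathcal L\varphi=\chi\, m_1^{1/2}e^{-Tt/2}\{2\psi'-(T-2r)\psi\}.$$
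Thus (13) becomes
$$\int\chi(u)^2\langle u,Au\rangle\int\big\{4\psi'^2-2(T-2r)(\psi^2)'+4\rho\psi^2\big\}\,dt\,du\ge0.$$
Integrate the middle term by parts, using $\partial r/\partial t=2v$. The inner integral equals
$$4\int\{\psi'^2+(\rho-2v)\psi^2\}\,dt.$$
It is continuous in $u$, and $\chi$ is arbitrary, so it is nonnegative for every $u$. A translation of $t$ gives (4) for every starting point. ∎

### A.4. Proof of Theorem 3

Write $r_t=r(\omega_t)$, and define
$$w(t)=h(r_t)-r_t,\qquad\psi_0(t)=\exp\int_0^tw(y)\,dy .$$
Along the curve, the weight of an eigenvalue $a$ is multiplied by $e^{2at}$. Both extreme eigenvalues have positive weight. Hence $r_t\to\beta$ as $t\to\infty$ and $r_t\to\alpha$ as $t\to-\infty$, exponentially fast. The assumptions on $h$ then imply that $\psi_0$ is bounded. By (11),
$$\psi_0''/\psi_0=w^2+w'=w^2+2(h'-1)v=\rho_h-2v.$$

Put $\psi=\zeta\psi_0$ in (4), with $\zeta$ smooth and compactly supported. Integration by parts gives $\int\psi'^2=\int\zeta'^2\psi_0^2-\int\zeta^2\psi_0\psi_0''$. Therefore
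$$\int(\rho_h-\rho)\,\zeta^2\psi_0^2\,dt\le\int\zeta'^2\psi_0^2\,dt .$$
Take $\zeta(t)=\zeta_0(t/N)$, where $\zeta_0=1$ on $[-1,1]$. The right side is $O(N^{-1})$. Since $\rho_h-\rho$ is continuous and nonnegative along the curve, it vanishes there. This proves the first assertion.

The parameters covered by the first assertion are dense in $\Omega$, so the second follows by continuity. ∎

### A.5. Proof of Theorem 4

Suppose first that equality holds in (5), and define $h$ by (6). Expanding (5) shows that
$$h'=1-\frac{\ell(\alpha)+\ell(\beta)}{\Delta}=\frac{2\ell(\alpha)\ell(\beta)}{\Delta^2}\ge0 .$$
In particular, $h\le\beta<T/2$ on $[\alpha,\beta]$, so Definition 2 applies. Comparing values at $\alpha$ and $\beta$ gives
$$\ell(r)+\{h(r)-r\}=\frac{2\ell(\alpha)(\beta-r)}{\Delta},\qquad
\ell(r)-\{h(r)-r\}=\frac{2\ell(\beta)(r-\alpha)}{\Delta}.$$
Multiplying these identities, we obtain
$$\ell(r)^2-\rho_h=2h'\{(\beta-r)(r-\alpha)-v\}.\tag{14}$$
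This is nonnegative by (1), so $\ell(r)^2$ is attained by Theorem 1. If (5) is strict, multiply $\ell$ by the factor in $(0,1)$ that produces equality. This proves sufficiency.

Now suppose that (5) fails and that $\rho=\ell(r)^2$ is attainable. Choose $\delta>0$ so that $\ell+\delta$ satisfies (5) with equality, and let $h$ be given by (6) for $\ell+\delta$. Take $\Xi=\Pi_\alpha\Xi+\Pi_\beta\Xi$ with both terms nonzero. The upper bound in (1) is an equality along the whole curve $\omega_t$. By (14),
$$\rho_h=\{\ell(r)+\delta\}^2>\rho$$
along this curve. This contradicts the first part of Theorem 3. ∎

### A.6. Proof of Theorem 5

The ratio in Definition 3 equals $1-R_n(\hat\theta)/R_n(\hat\theta(1))$. Moreover, $R_n(\hat\theta(1))\to r^2\in[\alpha^2,\beta^2]$, uniformly on compact sets. Thus, for $q\ge0$, we have $\operatorname{eff}(\hat\theta)\ge1-q^2$ if and only if $\hat\theta$ attains $q^2r^2$.

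Apply Theorem 4 with $\ell(r)=qr$. Such a selector exists if and only if
$$(\kappa-1+2q)(\kappa-1+2q\kappa)\ge3(\kappa-1)^2,$$
that is,
$$2\kappa q^2+(\kappa^2-1)q-(\kappa-1)^2\ge0.$$
The positive root of this quadratic is $q(\kappa)$. This proves the bound.

For $q=q(\kappa)$, formula (6) gives
$$h(r)=r-q\,\frac{\alpha+\beta}{\Delta}\Big(r-\frac{2\alpha\beta}{\alpha+\beta}\Big)=\gamma(\kappa)\,r+\{1-\gamma(\kappa)\}\frac{2\alpha\beta}{\alpha+\beta}.$$
Replace $\alpha$ and $\beta$ by the convergent sequences $n/d_{\max}$ and $n/d_{\min}$, as Definition 2 allows. The resulting penalty is (7). ∎

### A.7. Proof of Corollary 2

Call the given sample size $n_0$, put $A=n_0M_0^{-1}$, and fix $\mu$. For each $n\ge n_0$, choose a centered design with $A_n=A$. Put $y=\sqrt nZ$, $\xi=\sqrt n\eta$ and $\nu=\theta/n$. Then $y\sim N(\xi,I)$ and
$$P_n(\hat\theta)-(n+1)p=E\|(I_k+\hat\nu A)^{-1}y-\xi\|^2 .$$
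Up to a term free of $\nu$, the criterion with known $\Sigma$ is
$$\lambda\|y-(I_k+\nu A)^{-1}y\|^2+2p\operatorname{tr}\{(I_k+\nu A)^{-1}\}.$$
Neither expression involves $n$.

A choice of $\theta$ at sample size $n_0$ is a randomized rule for choosing $\nu$ from $y$. Suppose that it satisfies the stated inequality, and use the same rule for every $n$. Then
$$R_n(\hat\theta)\le(1-b)R_n(\hat\theta(1))\qquad\text{for all }n\ge n_0\text{ and }\Xi\ne O.$$
The proof of Theorem 1 applies unchanged with $S=\Sigma$. So this selector attains $\max(1-b,0)\,r^2$ for the fixed pair $(\mu,\Sigma)$. The necessity part of Theorem 4 uses only one such pair. As in Appendix A.6, it gives $\max(1-b,0)\ge q(\kappa)^2$, a contradiction. ∎

## References

[1] P. C. Bellec and D. Yang, The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, Proc. 37th International Conference on Machine Learning (2020); arXiv:1905.12517.

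[2] R. Bhatia and C. Davis, A better bound on the variance, Amer. Math. Monthly, **107** (2000), 353–357.

[3] P. J. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, Ann. Statist., **9** (1981), 1301–1309.

[4] L. D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist., **42** (1971), 855–903.

[5] M. Chen and J. Zheng, XMSE-aware adaptive empirical Bayes estimation, arXiv:2606.26975 (2026).

[6] A. E. Hoerl and R. W. Kennard, Ridge regression: biased estimation for nonorthogonal problems, Technometrics, **12** (1970), 55–67.

[7] Y. Ju, B. Wahlberg and H. Hjalmarsson, Excess mean squared error of empirical Bayes estimators, arXiv:2503.11863 (2025).

[8] A. Kneip, Ordered linear smoothers, Ann. Statist., **22** (1994), 835–866.

[9] Z. M. Landsman and B. Ya. Levit, Second-order asymptotic minimax estimation in the presence of a nuisance parameter, Problems Inform. Transmission, **26** (1990), 226–244.

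[10] B. Ya. Levit, On the second order asymptotically minimax estimates, Teor. Veroyatnost. i Primenen., **25** (1980), 561–576.

[11] B. Ya. Levit, Minimax estimation and positive solutions of elliptic equations, Teor. Veroyatnost. i Primenen., **27** (1982), 525–546.

[12] I. Nagai, Selection of model selection criteria for multivariate ridge regression, Hiroshima Math. J., **43** (2013), 73–106.

[13] N. Rosen and P. M. Morse, On the vibrations of polyatomic molecules, Phys. Rev., **42** (1932), 210–217.

[14] R. J. Tibshirani and S. Rosset, Excess optimism: how biased is the apparent error of an estimator tuned by SURE?, J. Amer. Statist. Assoc., **114** (2019), 697–712.

[15] H. Yanagihara and K. Satoh, An unbiased $C_p$ criterion for multivariate ridge regression, J. Multivariate Anal., **101** (2010), 1226–1238.
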